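# Minimal supersymmetry breaking at finite connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary points of a mean-field landscape can be counted through a spontaneous breaking of supersymmetry. Its order parameter $Q_\Psi$ measures the density of Hessian eigenvalues at zero. We ask whether this condensate survives when each variable interacts with finitely many others. We consider scalar variables with quadratic couplings and independent stationary Gaussian potentials, and we anneal the count over the potentials at fixed couplings. On a sparse random graph of large mean degree $c$ with couplings $\pm\sqrt{g/c}$, we prove that there is a sharp threshold at $g\log c=\gamma$, with $\gamma$ explicit. Below it the condensate vanishes and the Hessian has a pseudogap. Above it the condensate and the spectral density at zero are both $c^{-\theta+o(1)}$, and we determine $\theta$. This exponent agrees with the mean-field value exactly when the coupling is at least twice the threshold, and it diverges at the threshold. For scalar elastic manifolds with positive mass we prove that the condensate vanishes in every dimension and at every strength of disorder, although the complexity is positive.

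## 1 Introduction

The Kac–Rice formula counts the stationary points of a function $H$ of $N$ variables by integrating $|\det\operatorname{Hess}H|$ over the zeros of the gradient. Building on Fyodorov [2], Kent-Dobias [1] treats the absolute value through the perturbed count

$$
\mathcal N_\epsilon[H]=\int d\boldsymbol x\,\delta\big(\boldsymbol\nabla H(\boldsymbol x)\big)\,\big|\det(\operatorname{Hess}H(\boldsymbol x)-i\epsilon)\big| .
$$

In a superspace with four Grassmann indices, $\epsilon$ is a field that breaks supersymmetry along one direction $\Psi$. The response that remains when first $N\to\infty$ and then $\epsilon\to0$ is a condensate $Q_\Psi$. Ref. [1] identifies it with $\pi$ times the density of Hessian eigenvalues at zero. In the Euclidean Gaussian model solved there, it is nonzero exactly when the complexity is positive.

Does this condensate exist at finite connectivity? For an ordinary random Schrödinger operator with Gaussian potential, the density of states is positive at every energy and does not detect localization [7]. But stationary points are sampled with the weight $|\det\operatorname{Hess}H|$, which penalizes small eigenvalues. An extended eigenvalue is pushed from zero only by about a level spacing, while a localized one feels the full penalty. This suggests that at stationary points the density of states itself becomes an order parameter.

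Several lines of work come close to the question. Fyodorov, Le Doussal, Rosso and Texier [3] reduced the count for a pinned elastic manifold to the mean absolute determinant of an Anderson Hamiltonian, and computed its growth rate in one dimension. The limit of infinitely many components is solved in [4, 5]. Gurarie and Chalker [6] explained how the Jacobian depletes the soft modes of minima of a pinned string. Afanasiev [12] studied products of characteristic polynomials of sparse Hermitian matrices, where no absolute value occurs.

The Anderson model without the determinant weight is well understood on trees [8, 10], and Bapst [11] proved its sharp threshold at large degree. Feigel'man, Ioffe and Mézard [13] used a cavity approximation for disordered superconductors to find three successive regimes: mean-field, strongly inhomogeneous and insulating. We find the same sequence for a different recursion. We know of no earlier determination of when $Q_\Psi$ is nonzero at finite connectivity.

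We answer the question for scalar variables in independent stationary Gaussian potentials, with the count annealed over those potentials. The main result, Theorem 4, concerns a random graph of large mean degree $c$ with couplings $\pm\sqrt{g/c}$. Write $g=\sigma\gamma/\log c$, where $\gamma$ is an explicit constant. There are three regimes.

| reduced coupling | condensate as $c\to\infty$ |
|---|---|
| $\sigma<1$ | exactly zero for all large $c$ |
| $1<\sigma<2$ | $c^{-\theta(\sigma)+o(1)}$ with $\theta(\sigma)>1/\sigma$ |
| $\sigma\geq2$ | $c^{-1/\sigma+o(1)}$, the mean-field value |

Theorem 2 shows that a confining ferromagnetic interaction never produces a condensate on a lattice, whatever the dimension.

Section 2 defines the order parameter and derives identities valid on any graph. Section 3 applies them to elastic manifolds, to weak couplings of random sign, and to the diluted spin glass. Section 4 discusses what remains open. The appendices contain two calculations.

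## 2 The condensate on a graph

### 2.1 The perturbed count

Let $K$ be an invertible real symmetric $N\times N$ matrix and set

$$
H(\boldsymbol x)=\tfrac12\boldsymbol x^TK\boldsymbol x+\sum_{i=1}^NU_i(x_i).
$$

The $U_i$ are independent copies of a smooth, centered, stationary Gaussian process, normalized so that $U_i''$ has variance one. An overline denotes their average.

At each $\boldsymbol x$ the gradient is a nondegenerate Gaussian vector independent of the Hessian. Its density at zero integrates over $\boldsymbol x$ to $1/|\det K|$. The Kac–Rice formula [14, Theorems 6.2 and 6.4] therefore gives, as in [3],

$$
\overline{\sum_{\boldsymbol\nabla H(\boldsymbol x)=0}F(\operatorname{Hess}H(\boldsymbol x))}=\frac{\mathbb E\big[|\det A|\,F(A)\big]}{|\det K|},\qquad A=K+\operatorname{diag}(\xi_1,\dots,\xi_N),
$$

for $F\ge0$, where the $\xi_i$ are independent standard Gaussians. In particular,

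$$
\overline{\mathcal N_\epsilon}=\frac{Z(\epsilon)}{|\det K|},\qquad Z(\epsilon)=\mathbb E|\det(A-i\epsilon)| .
$$

Write $\langle\cdot\rangle_\epsilon$ for the average over $\xi$ with weight $|\det(A-i\epsilon)|/Z(\epsilon)$. Thus $\langle\cdot\rangle_0$ is the annealed average over stationary points. With $G(\epsilon)=(A-i\epsilon)^{-1}$, define

$$
Q_N(\epsilon)=\frac1N\partial_\epsilon\log\overline{\mathcal N_\epsilon}=\frac1N\big\langle\operatorname{Im}\operatorname{Tr}G(\epsilon)\big\rangle_\epsilon,
$$

$$
R_N(\epsilon)=\frac1N\big\langle\operatorname{Im}\operatorname{Tr}G(\epsilon)\big\rangle_0=\int\frac{\epsilon\,\rho_N(d\lambda)}{\lambda^2+\epsilon^2}.
$$

The first is the response that defines $Q_\Psi$. In the second, $\rho_N$ is the mean spectral measure of the Hessian at stationary points, so $R_N/\pi$ is its smoothed density at zero. Note that $\rho_N([-\epsilon,\epsilon])\le2\epsilon R_N(\epsilon)$.

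We do not assume that the two quantities agree or that their limits exist. When $K$ is random, both are computed at fixed $K$ and then averaged over $K$.

### 2.2 Removing one site

Let primes refer to the system with site $i$ removed. Let $V=A_{ii}$, and let $\boldsymbol j$ be the column of couplings to $i$. The Schur complement formula gives

$$
G_{ii}=\frac1{V-S_i},\qquad G_{ik}=-G_{ii}(G'\boldsymbol j)_k,\qquad S_i=i\epsilon+\boldsymbol j^TG'\boldsymbol j,
$$

and $\det(A-i\epsilon)=(V-S_i)\det(A'-i\epsilon)$. Consequently

$$
\langle F\rangle_\epsilon=\frac1\zeta\big\langle\mathbb E_V\,|V-S_i|\,F\big\rangle'_\epsilon,\qquad \zeta=\frac Z{Z'}=\big\langle\mathbb E_V|V-S_i|\big\rangle'_\epsilon\ \ge\ b:=\sqrt{2/\pi}. \tag{1}
$$

We also use the identity $\operatorname{Im}G_{ii}=\epsilon\sum_k|G_{ik}|^2$. The difference $G-(G'\oplus0)$ is the rank-one matrix with entries $G_{ki}G_{il}/G_{ii}$, so this identity implies

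$$
\|G-(G'\oplus0)\|_{\rm trace}\le1/\epsilon. \tag{2}
$$

**Lemma 1.** *For every $K$ and $\epsilon>0$,*

$$
\langle(\operatorname{Im}G_{ii})^2\rangle_\epsilon\le1,\qquad Q_N(\epsilon)\le1,\qquad R_N(\epsilon)\le\frac2\epsilon\int_0^\epsilon Q_N(\eta)\,d\eta .
$$

*Proof.* Put $Y=\operatorname{Im}S_i$. Since $\int Y^2(u^2+Y^2)^{-3/2}du=2$, we have $\mathbb E_VY^2|V-S_i|^{-3}\le2/\sqrt{2\pi}=b$. With (1) this gives the first bound, and the second follows by Cauchy–Schwarz. By Jensen's inequality,

$$
\int_0^\epsilon Q_N=\frac1N\log\left\langle\frac{|\det(A-i\epsilon)|}{|\det A|}\right\rangle_0\ge\int_0^\epsilon R_N .
$$

Finally, $R_N(\eta)\ge(\eta/\epsilon)R_N(\epsilon)$ for $\eta\le\epsilon$. ∎

### 2.3 Interpretation of the order parameter

Let $\boldsymbol v_k$ be the unit eigenvectors of $A$, with eigenvalues $\lambda_k$. Since $2\epsilon\operatorname{Im}G_{ii}\ge\sum_{|\lambda_k|\le\epsilon}v_k(i)^2$, Lemma 1 gives

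$$
\frac1N\Big\langle\sum_{|\lambda_k|\le\epsilon}\|\boldsymbol v_k\|_4^4\Big\rangle_\epsilon\le4\epsilon^2 .
$$

In the perturbed count, modes concentrated on boundedly many sites thus place only $O(\epsilon^2N)$ eigenvalues in $[-\epsilon,\epsilon]$. A nonzero density at zero needs order $\epsilon N$ of them, and so it must come from delocalized modes.

## 3 Application to models

### 3.1 Pinned elastic manifolds

**Theorem 2.** *Suppose $K$ is positive definite and $K_{ik}\le0$ for $i\ne k$. Then for all $\epsilon>0$ and all $i,k$,*

$$
\langle|G_{ik}(\epsilon)|\rangle_\epsilon\le(K^{-1})_{ik},\qquad\text{and}\qquad\overline{\mathcal N_0}\ge\prod_i\mathbb E\,|1+\xi_i/K_{ii}| . \tag{3}
$$

*If $K=m^2-\Delta$, where $m>0$ and $\Delta$ is the Laplacian of any finite graph with nonnegative edge weights, then*

$$
Q_N(\epsilon)\le(\epsilon/m^4)^{1/3}.
$$

*On a $d$-dimensional torus with uniform nearest-neighbor weights, both $Q_N(\epsilon)$ and $R_N(\epsilon)$ are at most $C\epsilon\log^{d+1}(1/\epsilon)$ for $\epsilon\le\frac12$, with $C$ independent of $N$.*

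Each factor in (3) exceeds one, so the complexity on the torus is positive. The strength of the disorder is set by the scale of $K$, which is arbitrary. The first inequality is an averaged analogue of Ostrowski's comparison of a matrix inverse with that of an M-matrix [15].

*Proof.* We use induction on $N$, noting that $K'$ satisfies the same hypotheses. The entries of $\boldsymbol j$ are nonpositive, so the induction hypothesis gives $|\operatorname{Re}\langle S_i\rangle'_\epsilon|\le\boldsymbol j^TK'^{-1}\boldsymbol j$. Set

$$
a=K_{ii}-\boldsymbol j^TK'^{-1}\boldsymbol j=\frac1{(K^{-1})_{ii}}=\frac{\det K}{\det K'}\in(0,K_{ii}].
$$

Jensen's inequality gives $\zeta\ge\mathbb E|\xi_i+a|\ge a$. By (1), $\langle|G_{ii}|\rangle_\epsilon=1/\zeta\le(K^{-1})_{ii}$. For $k\ne i$,

$$
\langle|G_{ik}|\rangle_\epsilon=\frac{\langle|(G'\boldsymbol j)_k|\rangle'_\epsilon}\zeta\le-\frac{(K'^{-1}\boldsymbol j)_k}a=(K^{-1})_{ik}.
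$$

This closes the induction, whose first step is the case of empty $\boldsymbol j$. Moreover $\overline{\mathcal N_\epsilon}/\overline{\mathcal N'_\epsilon}=\zeta/a\ge\mathbb E|1+\xi_i/K_{ii}|$. Iterating and sending $\epsilon\to0$ completes the proof of (3).

For $K=m^2-\Delta$, the rows of $K^{-1}$ sum to $m^{-2}$. Hence

$$
\langle(\operatorname{Im}G_{ii})^{1/2}\rangle_\epsilon\le\sqrt\epsilon\sum_k\langle|G_{ik}|\rangle_\epsilon\le\sqrt\epsilon/m^2 .
$$

Hölder's inequality and Lemma 1 then give $\langle\operatorname{Im}G_{ii}\rangle_\epsilon\le(\sqrt\epsilon/m^2)^{2/3}$.

On the torus, first note that (1) gives $\langle|G_{ii}|^2\rangle_\epsilon\le C\log(1/\epsilon)$, because $\operatorname{Im}S_i\ge\epsilon$. For $k\neq i$, Jacobi's identity says that

$$
G_{ii}G_{kk}-G_{ik}^2=\frac{\det(A''-i\epsilon)}{\det(A-i\epsilon)},
$$

where both sites are removed in $A''$. The mean modulus of this ratio is $Z''/Z\le b^{-2}$, so $\langle|G_{ik}|^2\rangle_\epsilon\le C\log(1/\epsilon)$ as well. Since also $\epsilon|G_{ik}|^2\le|G_{ik}|$,

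$$
\langle\operatorname{Im}G_{ii}\rangle_\epsilon\le\sum_k\min\big\{C\epsilon\log(1/\epsilon),\,(K^{-1})_{ik}\big\}.
$$

The entries of $K^{-1}$ decay exponentially with distance, uniformly in $N$. Splitting the sum at distance $C\log(1/\epsilon)$ bounds $Q_N$, and Lemma 1 then bounds $R_N$. ∎

### 3.2 Weak couplings of random sign

The fractional moment method of Aizenman and Molchanov [9] adapts well to the determinant weight, which allows exponents twice as large as usual.

**Proposition 3.** *Take any graph of maximal degree $D$, with any fixed diagonal for $K$ and independent uniform couplings $\pm t$ on the edges. Suppose that $D(t^2/2)^a\,\Gamma(1-a)<1$ for some $a\in[\frac12,1)$. Then $Q_N(\epsilon)\le C\epsilon^a$ and $R_N(\epsilon)\le C\epsilon^a$, with $C$ depending only on $D,t,a$.*

*Proof.* We have $\mathbb E_V|V-S_i|^{1-2a}\le\mathbb E|\xi_i|^{1-2a}=b\,2^{-a}\Gamma(1-a)$. Thus (1) gives

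$$
\langle(\operatorname{Im}G_{ii})^a\rangle_\epsilon\le2^{-a}\Gamma(1-a)\,\langle(\operatorname{Im}S_i)^a\rangle'_\epsilon .
$$

The primed average does not involve the signs of $\boldsymbol j$. By concavity and subadditivity, the mean of $(\operatorname{Im}S_i)^a$ over these signs is at most $\epsilon^a+t^{2a}\sum_{k\sim i}(\operatorname{Im}G'_{kk})^a$. Induction on $N$ now bounds the sign averages of both $\langle(\operatorname{Im}G_{ii})^a\rangle_\epsilon$ and $\langle(\operatorname{Im}S_i)^a\rangle'_\epsilon$ by $C\epsilon^a$.

The ratio $\operatorname{Im}S_i/|V-S_i|$ is at most one, and hence at most its $a$th power. So (1) gives $\langle\operatorname{Im}G_{ii}\rangle_\epsilon\le C\langle(\operatorname{Im}S_i)^a\rangle'_\epsilon$. Lemma 1 handles $R_N$. ∎

With $a=1-1/\log D$, the condition holds for large $D$ when $Dt^2\log D$ is a constant smaller than $2/e$. The next section shows that this scale is correct.

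### 3.3 The diluted spin glass

Take $K=\mu I+J$. Independently for each pair of sites, $J_{ik}=\pm t$ with probability $c/2N$ each, and $J_{ik}=0$ otherwise. Let $V$ be Gaussian with mean $\mu$, variance one and density $p$, and put

$$
g=ct^2,\qquad v_1=\mathbb E|V|,\qquad\gamma=\frac{v_1}{2p(0)} .
$$

The quantities $Q_N$ and $R_N$ are defined for every $\mu$. Their reading as averages over stationary points needs $K$ to be invertible, which is automatic unless $\mu/t$ is an algebraic integer. Because the degrees are unbounded, $K$ is typically not positive definite, but the mean count is finite. By (1) and the arithmetic–geometric mean inequality,

$$
\overline{\mathcal N_0}\ge b^N(\operatorname{Tr}K^2/N)^{-N/2}.
$$

The complexity is therefore positive at least when $\mu^2+g<2/\pi$.

For comparison, apply the formalism of [1] to the fully connected version, with couplings of variance $g/N$. It gives the action

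$$
\frac{\tilde Q_\Phi^2-\tilde Q_\Psi^2}{2g}+\log\mathbb E\sqrt{(V+\tilde Q_\Phi)^2+\tilde Q_\Psi^2},\qquad\tilde Q_\Psi=gQ_\Psi .
$$

Stationarity in $\tilde Q_\Psi$ is a gap equation of BCS type. At small $g$ it predicts

$$
Q_\Psi=e^{-(\gamma+o(1))/g}, \tag{4}
$$

with no threshold. We do not use this formal calculation in any proof.

#### 3.3.1 The threshold and the exponent

For bounded $f$ on $[0,\infty)$ and $\theta\in(0,\infty]$, define

$$
\hat f(\ell)=\frac12\int_{|1-\ell|}^{1+\ell}f(\ell')\,d\ell',\qquad T_\theta f(\ell)=\hat f(\ell\wedge\theta),
$$

where $\wedge$ denotes the minimum. For finite $\theta$, let $\Lambda(\theta)$ be the spectral radius of $T_\theta$.

Appendix A shows that $\Lambda$ increases continuously and strictly from $0$ to $1$. For $\sigma>1$, let $\theta(\sigma)$ be the solution of $\sigma\Lambda(\theta)=1$. The same appendix gives

$$
\theta(\sigma)=\frac1\sigma\quad(\sigma\ge2),\qquad\theta(\sigma)>\frac1\sigma\quad(1<\sigma<2),\qquad\theta(\sigma)=\frac\pi{\sqrt{24(\sigma-1)}}+O(1)\quad(\sigma\downarrow1).
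$$

**Theorem 4.** *Fix $\mu\in\mathbb R$ and $\sigma>0$, and set $g=\sigma\gamma/\log c$.*

*(a) If $\sigma<1$, there is $C$ such that for all $c\ge C$ and $0<\epsilon\le g$,*

$$
\limsup_{N\to\infty}\max\{Q_N(\epsilon),R_N(\epsilon)\}\le C\epsilon\log(1/\epsilon).
$$

*(b) If $\sigma>1$ and $\theta_-<\theta(\sigma)<\theta_+$, then for all large $c$ there is $\epsilon_0>0$ with the following property. For $0<\epsilon<\epsilon_0$, every limit point of $Q_N(\epsilon)$ or $R_N(\epsilon)$ as $N\to\infty$ lies in $[c^{-\theta_+},c^{-\theta_-}]$.*

The bound in (a) has the same order as for uncoupled sites, where the spectral density is $|\lambda|p(\lambda)/v_1$. In these variables the prediction (4) reads $c^{-1/\sigma+o(1)}$, so its exponent is correct precisely for $\sigma\ge2$. The critical coupling is $t\simeq\sqrt{\gamma/(c\log c)}$. This is far above the delocalization threshold $t\simeq1/(4p(0)c\log c)$ of the unweighted Anderson model on a tree [11].

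For the proof, set

$$
L=\log(1/t^2),\qquad\delta=g^{1/4},\qquad y_*=e^{-\theta L},
$$

where $\theta$ will be fixed later and $y_*=0$ if $\theta=\infty$. As $c\to\infty$ we have $L/\log c\to1$ and $gL\to\sigma\gamma$. Constants $C$ depend only on $\mu,\sigma,\theta$, and $c$ is taken large in terms of these.

#### 3.3.2 The cavity inequalities

To control $R_N$ we need a slightly more general weight. Fix $0<\epsilon,\eta\le g$ and $0\le\kappa\le g\eta$. In this subsection $\langle\cdot\rangle$ has the weight

$$
|\det(A-i\epsilon)|\,e^{-\kappa\operatorname{Im}\operatorname{Tr}G(\eta)}, \tag{5}
$$

normalized at fixed $J$. Let $\nu_N$ be the empirical distribution of the pairs $(w,\tilde w)=t^2(G_{ii}(\epsilon),G_{ii}(\eta))$. It lives on the compact set where $\operatorname{Im}w,\operatorname{Im}\tilde w\ge0$, $|w|\le t^2/\epsilon$ and $|\tilde w|\le t^2/\eta$.

Given a probability measure $\nu$ on this set, take a Poisson process of intensity $c\nu$, independent of $V$. Let $n$ be its number of points and put

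$$
S=X+iY=i\epsilon+\sum w,\qquad\tilde S=\tilde X+i\tilde Y=i\eta+\sum\tilde w .
$$

Let $r_\pm(n)=(1\pm Cg)/v_1$ for $n\le2c$. For $n>2c$ let $r_-(n)=0$ and $r_+(n)=C$. Define two measures by

$$
\nu_\pm(F)=\mathbb E\left[r_\pm(n)\,|V-S|\,F\Big(\frac{t^2}{V-S},\frac{t^2}{V-\tilde S}\Big)\right].
$$

**Lemma 5.** *For a suitable $C$, every limit point as $N\to\infty$ of the law of $\nu_N$ under $\mathbb E_J\langle\cdot\rangle$ is supported on measures $\nu$ satisfying*

$$
\nu_-\le\nu\le\nu_+,\qquad\mathbb E|S|\le Cg. \tag{6}
$$

*Proof.* Remove site $N$. Formula (1) holds with an extra factor

$$
\omega=e^{-\kappa\operatorname{Im}(\operatorname{Tr}G(\eta)-\operatorname{Tr}G'(\eta))}
$$

inside both averages, and $e^{-g}\le\omega\le e^g$ by (2). Therefore $\zeta\ge be^{-g}$ and $\langle|G_{NN}(\epsilon)|\rangle\le e^{2g}/b$. The last bound holds for any couplings and any site, so it also applies to $\langle|G'_{kk}(\epsilon)|\rangle'$.

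Under $\mathbb E_J\langle\cdot\rangle'$, the vector $\boldsymbol j$ is independent of $A'$. Write $S_N=i\epsilon+\sum_kj_k^2G'_{kk}+\Delta_N$. The off-diagonal part satisfies

$$
\mathbb E_{\boldsymbol j}|\Delta_N|\le t^2(c/N)^2\sum_{k,l}|G'_{kl}|\le\frac{t^2c^2}{\epsilon\sqrt N},
$$

and the same holds at $\eta$. With probability tending to one we thus have $\langle|\Delta_N|\rangle'\le g$. If in addition the degree $n$ of site $N$ is at most $2c$, then $\langle|S_N|\rangle'\le Cg$, and so $\zeta=v_1+O(g)$. It follows that $r_-(n)\le\omega/\zeta\le r_+(n)$ outside an event of vanishing probability.

Given $A'$, the values at the neighbors of $N$ approach a Poisson process of intensity $c\nu'$ in total variation, where $\nu'$ is the empirical measure of the primed system. By (2), the Wasserstein distance between $\nu_N$ and $\nu'$ is $O(1/N)$. The bound $|S_N|\le\epsilon+nt^2/\epsilon$ gives uniform integrability. Let $F\ge0$ be continuous, and let $W\ge0$ be a continuous function of the measure. Exchangeability of the sites gives, up to errors vanishing as $N\to\infty$,

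$$
\mathbb E_J\langle W(\nu')\nu'_-(F)\rangle'\le\mathbb E_J\langle W(\nu_N)\nu_N(F)\rangle\le\mathbb E_J\langle W(\nu')\nu'_+(F)\rangle' .
$$

The maps $\nu\mapsto\nu_\pm(F)$ are continuous, and $\nu_-(1)\ge1/C$. Apply the display again, with $F$ replaced by $1$ and $W$ replaced by $W\nu_\pm(F)/\nu_\mp(1)$. This converts the primed averages back into unprimed ones. As $W$ is arbitrary, almost every limiting $\nu$ satisfies

$$
\frac{\nu_-(F)}{\nu_+(1)}\le\nu(F)\le\frac{\nu_+(F)}{\nu_-(1)}
$$

for a countable dense set of $F$, and hence for all Borel $F\ge0$.

Taking $F=|w|$ gives $\nu(|w|)\le Ct^2$, so $\mathbb E|S|\le Cg$. Since $\mathbb P(n>2c)\le1/c\le g$, it follows that $\nu_\pm(1)=1+O(g)$. Enlarging $C$ absorbs the denominators. ∎

From now on $\nu$ is any measure satisfying (6). The symbol $o(1)$ refers to $c\to\infty$ and is uniform in $\nu,\epsilon,\eta$.

#### 3.3.3 The linear equation for the condensate

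We use Mecke's formula [16, Theorem 4.1]: for a Poisson process $\Pi$ of intensity $\lambda$ and $F\geq0$,

$$
\mathbb E\sum_{w\in\Pi}F(w,\Pi)=\int\lambda(dw)\,\mathbb EF(w,\Pi+\delta_w).
$$

For $\psi\ge0$ on the upper half-plane, define

$$
\mathcal P_+\psi(z)=g\,\mathbb E\frac{\psi(t^2/(V-z))}{|V-z|},\qquad\mathcal P_-\psi(z)=\inf_{z'\in\mathbb C}g\,\mathbb E\frac{|V-z'|\,\psi(t^2/(V-z))}{|V-z|^2}.
$$

Let $m(\psi)=c\,\nu(\psi(w)\operatorname{Im}w)$ and $\tilde m(\psi)=c\,\nu(\psi(\tilde w)\operatorname{Im}\tilde w)$. Both are finite for bounded $\psi$. Since $\operatorname{Im}[t^2/(V-S)]=t^2Y/|V-S|^2$, the inequalities (6) give

$$
m(\psi)\le\mathbb E[r_+(n)\,Y\,\mathcal P_+\psi(S)],\qquad\tilde m(\psi)\ge\mathbb E[r_-(n)\,\tilde Y\,\mathcal P_-\psi(\tilde S)].
$$

Expand $Y$ and $\tilde Y$ as sums over points and apply Mecke's formula. The result is

$$
m(\psi)\le\epsilon\,\mathbb E[r_+(n)\mathcal P_+\psi(S)]+m(\mathcal L_+\psi),\qquad\mathcal L_+\psi(w)=\mathbb E[r_+(n+1)\mathcal P_+\psi(S+w)], \tag{7}
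$$

$$
\tilde m(\psi)\ge\eta\,\mathbb E[r_-(n)\mathcal P_-\psi(\tilde S)]+\tilde m(\mathcal L_-\psi),\qquad\mathcal L_-\psi(w)=\mathbb E[r_-(n+1)\mathcal P_-\psi(\tilde S+w)]. \tag{8}
$$

On a logarithmic scale these operators simplify. For bounded $f\ge0$, put

$$
\ell(w)=\frac{\log(1/\operatorname{Im}w)}L,\qquad\psi_f(w)=f(\ell(w))\,\mathbf 1_{|w|\le\delta}.
$$

Appendix B proves that, uniformly for $|z|\le2\delta$,

$$
\mathcal P_\pm\psi_f(z)=v_1\sigma\hat f(\ell(z))+o(1). \tag{9}
$$

It also proves that for all $z$,

$$
\mathcal P_+\Big[\frac1{1+|w|}\Big](z)\le\frac C{1+|z|},\qquad\mathcal P_+\Big[\frac{\mathbf 1_{|w|>\delta}}{1+|w|}\Big](z)\le\frac{o(1)}{1+|z|}. \tag{10}
$$

If $Y$ is typically of size $y_*$, adding $S$ to $w$ replaces $\ell(w)$ by about $\ell(w)\wedge\theta$. So $\mathcal L_\pm$ should act like $\sigma T_\theta$, and a condensate should adjust $\theta$ until this operator has spectral radius one. We prove this by comparison with test functions, in the spirit of [11].

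#### 3.3.4 The upper bound

**Lemma 6.** *Suppose $\sigma\Lambda(\theta)<1$, or else $\sigma<1$ and $\theta=\infty$. With $\Theta(s)=s\log(e/s)$,*

$$
t^{-2}\nu(\operatorname{Im}w)\le C\,\Theta(C\epsilon+L^Cy_*).
$$

*Proof.* Put $h(w)=\operatorname{Im}w/(1+|w|)\le1$ and $M(y)=c\,\nu(h(w)\wedge y)$. We first show that

$$
M(1)\le C\epsilon+L^Cy_*. \tag{11}
$$

*Case 1: $\mathbb P(Y\le y_*)\le\sqrt g$.* This always holds when $\theta=\infty$. The series $f=\sum_{k\ge0}(\sigma T_\theta)^k1$ converges uniformly; for $\theta=\infty$ use $\|T_\infty\|\le1$. Its sum is bounded and nondecreasing, and $\sigma T_\theta f=f-1$. Take

$$
\psi(w)=\psi_f(w)+\frac{B\,\mathbf 1_{|w|>\delta}}{1+|w|}.
$$

For fixed $B$ and large $c$, (10) gives $\mathcal P_+\psi(z)\le C/(1+|z|)$ with $C$ independent of $B$. Since

$$
1+|w|\le(1+|S+w|)(1+|S|), \tag{12}
$$

we get $\mathcal L_+\psi(w)\le C_1/(1+|w|)$, with $C_1$ also independent of $B$. Choose $B=C_1+1$.

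Now let $|w|\le\delta$. With probability $1-o(1)$ we have $n+1\le2c$, $|S|\le\delta$ and $Y>y_*$. On this event $\ell(S+w)\le\ell(w)\wedge\theta$. As $\hat f$ is nondecreasing, (9) and (10) give

$$
\mathcal L_+\psi(w)\le\sigma T_\theta f(\ell(w))+o(1)=\psi(w)-1+o(1).
$$

Thus $\mathcal L_+\psi(w)\le\psi(w)-\frac1{2(1+|w|)}$ for every $w$. Inserting this in (7) yields $M(1)\le C\epsilon$.

*Case 2: $\mathbb P(Y\le y_*)>\sqrt g$.* Let $y_*\le y\le1$. Given $S$, the event $1\le|V-S|\le C(1+|S|)$ has probability at least $1/C$. Restricting $\nu_-$ to this event gives

$$
M(t^2y)\ge\frac gC\,\mathbb E\big[\mathbf 1_{n\le2c}\,(h(S)\wedge y)\big]\ge\frac gC\,\mathbb E\frac{\mathbf 1_{n\le2c}\,Y}{1+|S|+Y/y}.
$$

Apply Mecke's formula to the numerator. Then keep only the event that the remaining points satisfy $n+1\le2c$, $|S|\le1$ and $Y\le y_*$. This event has probability at least $\sqrt g-Cg\ge\sqrt g/2$, so

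$$
M(t^2y)\ge\frac{g^{3/2}}C\,c\,\nu\Big(\frac{\operatorname{Im}w}{3+|w|+\operatorname{Im}w/y}\Big)\ge\frac{g^{3/2}}{6C}M(y).
$$

Iterate $\lceil\theta\rceil$ times from $y=1$. Since $1/g=O(L)$ and $M$ is nondecreasing, this gives $M(1)\le L^CM(y_*)$. On the other hand, the Laplace transform of a Poisson sum gives

$$
\sqrt g<\mathbb P(Y\le y_*)\le e\,\mathbb Ee^{-Y/y_*}\le\exp\Big(1-\frac{M(y_*)}{2y_*}\Big).
$$

Hence $M(y_*)\le y_*(2+\log(1/g))$, and (11) follows in this case too.

To finish, Mecke's formula and (12) give $\mathbb Eh(S)\le\epsilon+CM(1)$. Use (6), then estimate (13) of Appendix B with $a=Y\wedge1\ge h(S)$, and then concavity of $\Theta$:

$$
t^{-2}\nu(\operatorname{Im}w)\le C\,\mathbb E\frac Y{|V-S|}\le C\,\mathbb E\,\Theta(h(S))\le C\,\Theta(\mathbb Eh(S)).
$$

As $\Theta$ increases on $[0,1]$, the lemma follows. ∎

#### 3.3.5 The lower bound

**Lemma 7.** *Suppose $\theta<\infty$, $\sigma\Lambda(\theta)>1$ and $\eta\le gy_*$. Then $t^{-2}\nu(\operatorname{Im}\tilde w)>y_*$.*

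*Proof.* We first show that $\tilde X$ is small. Condition on the Poisson process and write $V=\tilde X+u$. The function $v\mapsto p(v)|v-S|$ has supremum, Lipschitz constant and integral at most $C(1+|S|)$. The variable $\tilde w=t^2/(u-i\tilde Y)$ has modulus at most $t^2/|u|$. Hence (6) gives

$$
c\,\nu(|\tilde w|>1)\le Cg,\qquad c\,\nu(|\tilde w|^2\wedge1)\le Cg .
$$

The function $\chi=\mathbf 1_{|\tilde w|\le1}\operatorname{Re}\tilde w$ is odd in $u$. Using the Lipschitz bound for $|u|\le1$ and the integral bound for $|u|>1$, we get $c|\nu_+(\chi)|\le Cg$. Also

$$
c\,|\nu(\chi)-\nu_+(\chi)|\le c\,(\nu_+-\nu_-)(|\chi|)\le CgL\;\mathbb E\big[(r_+(n)-r_-(n))(1+|S|)\big]\le Cg .
$$

So with probability $1-O(g)$, $\tilde X$ equals a Poisson sum whose mean and variance are $O(g)$. By Chebyshev's inequality, $|\tilde X|\le\delta/2$ with probability $1-o(1)$.

Suppose now that the lemma fails. Then $\mathbb E\tilde Y\le2gy_*$, and so the event

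$$
\mathcal E=\{n+1\le2c,\ |\tilde S|\le\delta,\ \tilde Y\le y_*\}
$$

has probability $1-o(1)$.

Let $f_0$ be the nondecreasing eigenfunction of $T_\theta$ from Appendix A, which satisfies $T_\theta1\le Cf_0$. For a small fixed $a>0$, the function $f=\max(f_0-a,0)$ obeys

$$
\sigma T_\theta f\ge\sigma\Lambda(\theta)f_0-\sigma aT_\theta1\ge f_0 .
$$

Thus $\sigma T_\theta f\ge f+a$ wherever $f>0$.

On $\mathcal E$, for $|w|\le\delta$, we have $\ell(\tilde S+w)\ge\ell(w)\wedge\theta-(\log2)/L$. The function $\hat f$ is nondecreasing and Lipschitz. So (9) gives

$$
\mathcal L_-\psi_f(w)\ge\sigma T_\theta f(\ell(w))-o(1)\ge\psi_f(w)
$$

wherever $\psi_f(w)>0$. Elsewhere the inequality $\mathcal L_-\psi_f\ge\psi_f$ is trivial.

On $\mathcal E$ we also have $\mathcal P_-\psi_f(\tilde S)\ge v_1f_0(\theta)-o(1)>0$, so the first term in (8) is strictly positive. Then (8) says that $\tilde m(\psi_f)>\tilde m(\psi_f)$, a contradiction. ∎

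#### 3.3.6 Proof of Theorem 4

First take $\kappa=0$ and $\eta=\epsilon$, so that $w=\tilde w$ and

$$
Q_N(\epsilon)=t^{-2}\,\mathbb E_J\langle\nu_N(\operatorname{Im}w)\rangle .
$$

Lemma 5 and Lemma 6 with $\theta=\infty$ prove (a) for $Q_N$. For (b), we have $y_*=c^{-\theta+o(1)}$. Use Lemma 6 with a positive $\theta\in(\theta_-,\theta(\sigma))$, and Lemma 7 with $\theta\in(\theta(\sigma),\theta_+)$. This proves (b) for $Q_N$. The upper bounds pass to $R_N$ by Lemma 1 and Fatou's lemma, since $Q_N\le1$.

It remains to bound $R_N$ from below. Fix $\theta\in(\theta(\sigma),\theta_+)$ and $\eta\le gy_*$. Let $\Phi_N(\epsilon,\kappa)$ be $N^{-1}\mathbb E_J$ of the logarithm of the $\xi$-average of the weight (5). This function increases with $\epsilon$, and $\Phi_N(\epsilon,0)-\Phi_N(0,0)\le\epsilon$ by Lemma 1. Jensen's inequality at $\epsilon=0$ gives

$$
-\kappa R_N(\eta)\le\Phi_N(0,\kappa)-\Phi_N(0,0)\le\Phi_N(\epsilon,\kappa)-\Phi_N(\epsilon,0)+\epsilon .
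$$

For $0<\epsilon\le g$ and $0\le\kappa\le g\eta$, Lemmas 5 and 7 show that

$$
-\partial_\kappa\Phi_N=t^{-2}\,\mathbb E_J\langle\nu_N(\operatorname{Im}\tilde w)\rangle
$$

has lower limit at least $y_*$ as $N\to\infty$. Integrate in $\kappa$ up to $g\eta$ and use Fatou's lemma:

$$
\liminf_{N\to\infty}R_N(\eta)\ge y_*-\frac\epsilon{g\eta}.
$$

Letting $\epsilon\to0$ completes the proof. ∎

#### 3.3.7 Why the mean-field exponent fails below twice the threshold

The minimal ansatz of [1] replaces the local field $Y$ by a single number. The lemmas above measure the error in doing so. Take $\kappa=0$ and $\eta=\epsilon$. By (6) and the integral used in Lemma 1,

$$
\operatorname{Var}Y=c\,\nu\big((\operatorname{Im}w)^2\big)\asymp ct^4=g^2/c .
$$

For $\sigma>1$ and sufficiently small $\epsilon$, Lemmas 6 and 7 give $\mathbb EY=c^{-\theta(\sigma)+o(1)}$. Therefore

$$
\frac{\operatorname{Var}Y}{(\mathbb EY)^2}=c^{2\theta(\sigma)-1+o(1)}.
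$$

This ratio vanishes for $\sigma>2$ and diverges for $1<\sigma<2$. In the latter range there is a condensate, but its local value does not concentrate in mean square.

## 4 Conclusions

At finite connectivity, the appearance of the condensate $Q_\Psi$ separates from the appearance of complexity. Scalar elastic manifolds have exponentially many stationary points on average and no condensate, in any dimension. On sparse random graphs of large degree, the condensate appears at a sharp threshold, together with a nonzero density of Hessian eigenvalues at zero. Its exponent takes the mean-field value only from twice that threshold onward.

A vanishing condensate does not allow the absolute value in the Kac–Rice formula to be dropped. In all our models the mean signed count is $\mathbb E\det A/|\det K|=\pm1$.

All our results are annealed over the site potentials and concern one scalar variable per site. Theorem 4 is asymptotic in the degree and does not decide the case $\sigma=1$. We have not proved condensation on any finite-dimensional lattice. Theorem 2 and Proposition 3 suggest looking for it with frustrated couplings of moderate strength, or with several components per site.

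## Appendix A: The function $\Lambda$

For finite $\theta$, regard $T_\theta$ as an operator on $C[0,B]$ for any $B\ge\theta+1$. It is positive and compact, and it depends continuously on $\theta$ in norm. Hence its spectral radius $\Lambda(\theta)=\lim_k\|T_\theta^k1\|^{1/k}$ is continuous. We have

$$
2\hat f'(\ell)=\begin{cases}f(1+\ell)+f(1-\ell)&\ell<1,\\ f(\ell+1)-f(\ell-1)&\ell>1,\end{cases}
$$

so $f\mapsto\hat f$ and $T_\theta$ preserve the cone of nonnegative nondecreasing functions.

**Small $\theta$.** For $\theta\le\frac12$, the function $T_\theta1=\ell\wedge\theta$ is an eigenfunction with eigenvalue $\theta$. Thus $\Lambda(\theta)=\theta$.

**Large $\theta$.** The map $f\mapsto\hat f$ multiplies $\sin k\ell$ by $\operatorname{sinc}k=(\sin k)/k$. For $\theta>\frac12$ and $k=\pi/(2\theta)$, the function $f=\sin(k(\ell\wedge\theta))$ dominates $\sin k\ell$. So $T_\theta f\ge(\operatorname{sinc}k)f$. For $k=\pi/(2\theta+2)$ and $f=\sin k\ell$, we have $T_\theta f\le(\operatorname{sinc}k)f$ and $T_\theta1\le Cf$ on $[0,\theta+1]$. Therefore

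$$
\operatorname{sinc}\frac\pi{2\theta}\le\Lambda(\theta)\le\operatorname{sinc}\frac\pi{2\theta+2}.
$$

Thus $\Lambda\to1$. Expanding $\operatorname{sinc}k=1-k^2/6+O(k^4)$ gives the stated behavior of $\theta(\sigma)$ as $\sigma\downarrow1$.

**The eigenfunction.** The Krein–Rutman theorem [17] says that a compact operator with positive spectral radius, preserving a closed cone with dense span, has an eigenvector in that cone for its spectral radius. So there is a nonzero, nonnegative, nondecreasing $f_0$ with $T_\theta f_0=\Lambda f_0$. It is constant on $[\theta,\infty)$.

If $f_0$ vanished exactly on $[0,\ell_0]$ with $\ell_0>0$, then $\ell_0<\theta$ and $\Lambda f_0(\ell_0)=\hat f_0(\ell_0)>0$, which is impossible. So $f_0>0$ on $(0,\infty)$. The eigenvalue equation then gives

$$
\tfrac12(\ell\wedge\theta\wedge1)f_0(1)\le\Lambda f_0(\ell)\le(\ell\wedge1)\|f_0\|_\infty .
$$

In particular $f_0\asymp\ell\wedge1\asymp T_\theta1$.

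Let $\ell_1\le\theta$ be the first point where $f_0$ is maximal. The formula for the derivative shows that $\hat f_0$ is strictly increasing on $(\ell_1,\ell_1+1)$. Since $\hat f_0=\Lambda f_0$ on $[0,\theta]$, this forces $\ell_1=\theta$. For $\theta>\frac12$ we have $|1-\theta|<\theta$, and hence

$$
\Lambda f_0(\theta)=\hat f_0(\theta)<(\theta\wedge1)f_0(\theta).
$$

Thus $\Lambda(\theta)<\theta$ for $\theta>\frac12$.

**Strict monotonicity.** For $\theta'>\theta$, the function $u=T_{\theta'}f_0-\Lambda(\theta)f_0$ is nonnegative, nondecreasing, and positive on $(\theta,\infty)$. Each application of $T_{\theta'}$ moves the left end of its positivity set down by one, until that end reaches zero. So $T_{\theta'}^ku\ge af_0$ for some $k$ and some $a>0$. It follows that

$$
T_{\theta'}^{k+1}f_0\ge\big(\Lambda(\theta)^{k+1}+a\big)f_0,
$$

and therefore $\Lambda(\theta')>\Lambda(\theta)$.

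## Appendix B: Estimates for one site

For $0<a\le1$ and any complex $z$,

$$
\mathbb E\frac1{|V-z|+a}\le\frac{C\log(e/a)}{1+|z|}. \tag{13}
$$

Indeed, where $|V-z|>1$ we have $1+|z|\le(2+|V|)|V-z|$. Where $|V-z|\le1$, the density of $V$ is at most $C/(1+|z|)$, and direct integration gives the logarithm.

The first expression in (10) equals $g\,\mathbb E(|V-z|+t^2)^{-1}$, so (13) and $gL\le C$ bound it. The second is the same average restricted to $|V-z|<t^2/\delta$. It is therefore at most $Cg\log(1/\delta)/(1+|z|)$, and $g\log(1/\delta)\to0$.

For (9), let $|z|\le2\delta$. Write $z=X+iY$, $V=X+u$, $s=\sqrt{u^2+Y^2}$ and $\ell=\ell(z)$. Then

$$
\psi_f\Big(\frac{t^2}{V-z}\Big)=f\Big(1+\ell+\frac{2\log s}L\Big)\mathbf 1_{s\ge t^2/\delta},
$$

which is even in $u$. For $|u|\le\delta$ we have $p(X+u)=p(0)(1+O(\delta))$. Set

$$
I=2gp(0)\int_{\max(Y,\,t^2/\delta)}^{\sqrt{Y^2+\delta^2}}f\Big(1+\ell+\frac{2\log s}L\Big)\frac{ds}s .
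$$

For $\mathcal P_-$, discard $|u|>\delta$ and pair $u$ with $-u$. Since $|X+u-z'|+|X-u-z'|\ge2|u|$ and $u\,du/s^2=ds/s$, we get

$$
\mathcal P_-\psi_f(z)\ge(1-C\delta)I .
$$

For $\mathcal P_+$, the region $|u|>\delta$ contributes $O(g\log(1/\delta))$. Replacing $1/s$ by $|u|/s^2$ costs $O(g)$, because the difference is at most $Y^2/s^3$. Hence

$$
\mathcal P_+\psi_f(z)\le(1+C\delta)I+o(1).
$$

Also $\mathcal P_-\le\mathcal P_+$, by taking $z'=z$.

Finally, substitute $\ell'=1+\ell+2(\log s)/L$ in $I$. The new endpoints are within $O(\log(1/\delta)/L)$ of $|1-\ell|$ and $1+\ell$. Therefore

$$
I=2gLp(0)\hat f(\ell)+o(1)=v_1\sigma\hat f(\ell)+o(1),
$$

which proves (9).
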